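# $D^\ell$ Seeding: The Limits of Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

$D^\ell$ seeding is the version of `k-means++` for minimizing a sum of $\ell$-th powers of distances. We determine how its worst-case expected ratio grows with $\ell$ when it draws $m$ centers and is compared with the best $k$ centers. In general metric spaces, for every fixed $m\ge k\ge2$, the ratio is $\Theta(b_j^\ell)$, where $j=\lfloor (m-1)/(k-1)\rfloor$ and $b_j>2$ solves $(b-1)^{j+1}=b+1$. The base thus descends a staircase $3,\ 2.521,\ 2.353,\dots$, with one step for every $k-1$ extra centers. We also show that order $k\sqrt\ell$ centers are necessary and sufficient to reach ratio $O(2^\ell)$. In Euclidean spaces of unrestricted dimension, the base remains $3$ up to $m=2k-2$, and it is $\sqrt2+\Theta(\sqrt{k/m})$ when $k$ is large compared with $m/k$.

## 1 Introduction

Given data points in a metric space and an exponent $\ell\ge1$, the clustering problem asks for $k$ centers minimizing the potential $\phi$, the sum over the data of the $\ell$-th power of the distance to the nearest center. The cases $\ell=1$ and $\ell=2$ are $k$-median and $k$-means, and larger exponents lead towards $k$-center.

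Arthur and Vassilvitskii [2] proposed drawing the centers one at a time, each with probability proportional to its current cost. They proved that this rule, $D^\ell$ seeding, has expected ratio at most $4^\ell(\ln k+2)$. The standard way to improve the guarantee is to draw more than $k$ centers. A constant fraction of extra centers is known to remove the factor $\ln k$ [1, 8].

This paper asks what extra centers do to the exponential factor. Let $R_\ell(k,m)$ be the worst-case ratio between the expected potential of $m$ seeds and the optimal potential of $k$ centers. For $m>k$, the best known bounds place the base of the exponential between $2$ and $3$ in general metrics, and between $\sqrt2$ and $3$ in Euclidean space [5]. We construct examples that determine the metric base exactly for all $k$ and $m$.

Throughout, $m\ge k\ge 2$, and we measure oversampling by
$$\beta=\frac{m-1}{k-1}.$$
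Let $b_j$ be the root larger than $2$ of $(b-1)^{j+1}=b+1$.

**Theorem 1.1.** *Let $j=\lfloor\beta\rfloor$. For every $\ell\ge1$,*
$$\frac12\left(\frac{j+1-\beta}{2j+2}\right)^{j+1}b_j^\ell\;\le\;R_\ell(k,m)\;\le\;\frac{2m}{m-j(k-1)}\;b_j^\ell .$$
*In particular, $R_\ell(k,m)^{1/\ell}\to b_j$ as $\ell\to\infty$ with $k$ and $m$ fixed.*

If $\beta$ is not an integer, the coefficient on the right is at most $2\beta/(\beta-j)$. The bounds then match up to a factor depending only on $\beta$, uniformly in $k$ and $\ell$. The first steps of the staircase are as follows.

| Centers drawn | $k$ to $2k-2$ | $2k-1$ to $3k-3$ | $3k-2$ to $4k-4$ | $4k-3$ to $5k-5$ |
|---|---|---|---|---|
| Base | $3$ | $2.521\ldots$ | $2.353\ldots$ | $2.267\ldots$ |

No number of centers brings the ratio below $2^\ell$, as the leaves of a large star show. Since $b_j=2+\Theta(1/j)$, one might expect to need about $k\ell$ centers to come within a constant factor of this floor. Far fewer are enough.

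**Theorem 1.2.** *If $\beta\le\sqrt\ell/10$, then $R_\ell(k,m)\ge 3^{\sqrt\ell/2}\cdot2^\ell$. If $\beta\ge12\lceil\sqrt\ell\,\rceil$, then $R_\ell(k,m)\le3\cdot2^\ell$. Moreover, $R_\ell(k,m)=(1+o(1))2^\ell$ as $\beta/\sqrt\ell\to\infty$.*

Euclidean space behaves differently (Theorem 5.1). For $k\ge32\beta$ the base is $\sqrt2+\Theta(\beta^{-1/2})$, and reaching ratio $O(2^{\ell/2})$ takes $k\ell$ centers, up to a factor of order $\log 2\ell$. Finally, for $m=k$, we give an example on the line with ratio $\Omega(3^\ell\log k)$ (Theorem 5.2). This is tight in both parameters simultaneously.

### 1.1 Related work

For Euclidean $k$-means, Makarychev, Reddy and Shan [6] improved the guarantee of [2] to $5(\ln k+2)$, and Reddy [7] recently found the exact ratio for $m=k$. Our results concern the dependence on $\ell$ and do not improve these.

Aggarwal, Deshpande and Kannan [1] showed that $O(k)$ seeds give a constant approximation for $k$-means with constant probability. Wei [8] proved a bound in expectation for every $\ell$, and [6] improved its dependence on $m$. For general $\ell$, these analyses keep the factor $4^\ell$ however large $m$ is.

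The closest work is by Kaplan and Naori [5]. For $\ell>2$, they prove
$$2^\ell B\le R_\ell(k,m)\le(3^{\ell-1}+2^\ell)B,$$
where $B\ge1$ depends only on $k$ and $m$, and equals $1+H_{k-1}$ when $m=k$. Here $H_{k-1}$ is the harmonic number. In Euclidean space with $m>k$, their two coefficients are $2^{\ell/2}$ and $3^{\ell-1}+2^{\ell-1}$. They also prove a lower bound of $3^\ell/4$ for integer $\ell$ and $m=k=2$, so the top value of the staircase is due to them. They point out that their analysis ignores the benefit of later draws from a cluster it has already accounted for. Theorem 1.1 shows that their base $3$ is correct exactly when $m\le2k-2$.

For large $\ell$, seeding resembles greedy selection for $k$-center. The greedy rule has ratio $2$ on unweighted points [4] and ratio $3$ on weighted points [3], and repeated data points play the role of weights here.

We borrow three ideas. Setting aside sampling mass that can be charged directly to the optimum is in the spirit of the balancing in [5]. Our smallest example has the geometry of the three collinear points used in [6]. The exponential clocks in Section 5.3 also appear in [6].

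## 2 Preliminaries

Let $\mathcal X$ be a finite multiset in a space with metric $d$. Given a set of centers, $D(x)$ denotes the distance from $x$ to the nearest one. We write $\phi(A)=\sum_{x\in A}D(x)^\ell$ and $\phi=\phi(\mathcal X)$.

Fix an optimal set of $k$ centers in the ambient space, together with its clusters. The *radius* $r(x)$ is the distance from $x$ to the center of its cluster. Put $\phi_{\rm OPT}(A)=\sum_{x\in A}r(x)^\ell$ and $\phi_{\rm OPT}=\phi_{\rm OPT}(\mathcal X)$. Our upper bounds hold against any $k$ reference centers, so it does not matter whether the optimum is attained.

### 2.1 The seeding algorithm

1. Draw $c_1$ uniformly from $\mathcal X$.
2. For $t=2,\dots,m$, draw $c_t=x$ with probability $D(x)^\ell/\phi$. Stop early if $\phi=0$.

Let $\phi_t$ be the potential after $t$ draws. For the analysis, we let the process continue past $m$ draws until the potential is zero. Then $R_\ell(k,m)$ is the supremum of $E[\phi_m]/\phi_{\rm OPT}$ over instances with $\phi_{\rm OPT}>0$. We write $R^E_\ell(k,m)$ for the supremum over Euclidean instances of any dimension.

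We use one result from [2, Lemma 5.1]: a center drawn uniformly from a cluster $A$ gives $E[\phi(A)]\le2^\ell\phi_{\rm OPT}(A)$.

### 2.2 The numbers $b_j$

Write $b_j=1+q_j$, so that $q_j^{\,j+1}=q_j+2$. The function $q^{j+1}-q-2$ increases on $[1,\infty)$, is negative at $1$, and is nonnegative at $2$. Hence $q_j\in(1,2]$ is well defined and $3<q_j^{\,j+1}\le4$. Since $\sqrt q\le(1+q)/2\le q$ for $q\ge1$,
$$2\cdot3^{1/(2j+2)}\le b_j\le2\cdot4^{1/(j+1)}.\tag{2.1}$$

## 3 $D^\ell$ seeding is $O(b_j^\ell)$-competitive

This section proves the upper bound of Theorem 1.1. We first reduce the problem to a single cluster, and then bound what remains of that cluster's cost after several draws from it.

Fix a threshold $a>1$. A point $x$ is *$a$-exposed* if $D(x)>a\,r(x)$. Let $\psi(A)$ be the total cost of the $a$-exposed points of a cluster $A$. This quantity never increases, and
$$\phi(A)\le a^\ell\phi_{\rm OPT}(A)+\psi(A).$$
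A *hit* on $A$ is a draw, other than $c_1$, that selects an $a$-exposed point of $A$. Let $\Psi_i(A)$ be the value of $\psi(A)$ just after the $i$-th hit on $A$, or $0$ if that hit never occurs.

Given the history, and given that the next draw is a hit on $A$, each $a$-exposed $x\in A$ is selected with probability $D(x)^\ell/\psi(A)$. All our bounds on $E[\Psi_i(A)]$ use only this fact, so they hold conditionally on any value of $c_1$.

**Lemma 3.1.** *Suppose that $E[\Psi_J(A)\mid c_1]\le K\phi_{\rm OPT}(A)$ for every cluster $A$. If $m>Jk$, then*
$$E[\phi_m]\le\frac{m}{m-Jk}\,(a^\ell+K)\,\phi_{\rm OPT}.$$
*If $a\ge2$, then $k$ may be replaced by $k-1$ in both the condition and the bound.*

*Proof.* Call a point *active* if it is $a$-exposed and its cluster has had fewer than $J$ hits. Call it *passive* otherwise. At any time, the passive points of $A$ cost at most $a^\ell\phi_{\rm OPT}(A)+\Psi_J(A)$. The total passive cost $P_t$ after $t$ draws therefore satisfies $E[P_t]\le(a^\ell+K)\phi_{\rm OPT}$.

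At most $Jk$ of the draws $c_2,\dots,c_{m+1}$ select active points. If $\phi_m>0$, all $m$ of these draws take place. Since the potential never increases, we always have
$$(m-Jk)\,\phi_m\le\sum_{t=1}^m\phi_t\cdot\mathbf 1[c_{t+1}\text{ is passive when drawn}].$$
The $t$-th term has expectation $E[P_t]$, which proves the first claim.

If $a\ge2$, declare the whole cluster containing $c_1$ passive from the start. Given $c_1\in A$, the expected cost of $A$ is at most $2^\ell\phi_{\rm OPT}(A)$, so the bound on $E[P_t]$ still holds. Now at most $J(k-1)$ draws select active points. ∎

Successive hits have a geometric structure. Fix a point $z$. Call $x_1,\dots,x_{j+1}$ a *$b$-chain* about $z$ if
$$d(x_i,x_s)>b\cdot d(x_s,z)\qquad\text{for all }i<s.$$
Call the pair $(b,j)$ *admissible* for the space if every such chain, about any $z$, satisfies
$$d(x_1,x_{j+1})+\min_{i\le j}d(x_i,x_{j+1})\le b\cdot d(x_1,z).\tag{3.1}$$

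**Lemma 3.2.** *The pair $(b_j,j)$ is admissible for every metric space.*

*Proof.* Put $r_i=d(x_i,z)$ and $q=q_j$. We have $b_jr_{i+1}<d(x_i,x_{i+1})\le r_i+r_{i+1}$, so $r_{i+1}<r_i/q$. The left side of (3.1) is therefore at most
$$r_1+r_j+2r_{j+1}\le r_1\left(1+\frac{q+2}{q^j}\right)=(1+q)\,r_1.\qquad∎$$

The next lemma is the main step. It charges the cost left at the end of a chain to the optimal cost of the chain's first point.

**Lemma 3.3.** *Let $(b,j)$ be admissible and let $a\le b$. For every cluster $A$,*
$$E[\Psi_j(A)]\le(j+2)\,b^\ell\phi_{\rm OPT}(A).$$
*If $a=b$, the factor $j+2$ may be omitted.*

*Proof.* Let $x_1,\dots,x_j$ be the first $j$ hits on $A$. We bound three contributions to $\Psi_j(A)$. The first two vanish when $a=b$.

First, fix $i\le j$ and consider the runs in which $x_i$ is not $b$-exposed when drawn. Let $\psi$ be the value of $\psi(A)$ just before this hit. The conditional probability of selecting such a point is at most $b^\ell\phi_{\rm OPT}(A)/\psi$, and $\Psi_j(A)\le\psi$. These runs contribute at most $b^\ell\phi_{\rm OPT}(A)$ for each $i$.

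Second, the points that are not $b$-exposed after the $j$-th hit cost at most $b^\ell\phi_{\rm OPT}(A)$.

It remains to consider runs in which every $x_i$ was $b$-exposed when drawn, and points $y\in A$ that are $b$-exposed after the $j$-th hit. In this case $x_1,\dots,x_j,y$ is a $b$-chain about the center of $A$. Let $D$ and $\psi$ refer to the moment before the first hit, and let $D'$ refer to the moment after the $j$-th. The triangle inequality, the bound $D'(y)\le D(y)$, and (3.1) give in turn
$$\begin{aligned}D(x_1)\,D'(y)&\le\big(D(y)+d(x_1,y)\big)D'(y)\\&\le D(y)\big(D'(y)+d(x_1,y)\big)\\&\le D(y)\cdot b\,r(x_1).\end{aligned}$$
Each such $y$ was $a$-exposed before the first hit. Hence, whatever happens between the hits,
$$\sum_yD'(y)^\ell\le\frac{b^\ell r(x_1)^\ell}{D(x_1)^\ell}\,\psi .$$
The first hit selects $x_1$ with conditional probability $D(x_1)^\ell/\psi$. The expectation of the right side is therefore at most $b^\ell\phi_{\rm OPT}(A)$. ∎

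*Proof of the upper bound in Theorem 1.1.* Take $a=b=b_j$. By Lemmas 3.2 and 3.3, the hypothesis of Lemma 3.1 holds with $J=j$ and $K=b_j^\ell$. Since $a\ge2$ and $j(k-1)<m$, the result follows. ∎

## 4 A matching lower bound

We now build clusters that absorb many centers while a fixed part of their cost remains untouched.

Our examples consist of more than $m$ distinct locations with positive real weights. The expected potential is continuous in the weights, so we can approximate them by rationals and scale them to integer multiplicities.

Some locations are *anchors*. These are included among the reference centers, and their common weight tends to infinity. With probability tending to $1$, all anchors are drawn before anything else, and their weights then play no further role. To bound the supremum from below, we may therefore assume that the anchors are drawn first.

A *system of $(b,n)$-traps* consists of $h\ge1$ anchors and $g\ge1$ traps. Each trap has a center $z$ and sites $x_1,\dots,x_n$, with $d(x_i,z)=r_i>0$, such that:

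* **(T1)** The distance from $x_i$ to the nearest anchor is exactly $br_i$.
* **(T2)** The site $x_i$ is at distance at least $br_i$ from $x_1,\dots,x_{i-1}$, and from every site of every other trap.

We call $x_n$ the *core* of its trap.

**Lemma 4.1.** *Suppose a space contains such a system, with $h+g=k$. For every $M\ge2$, the worst-case ratio of $m$ seeds in that space is at least*
$$\frac{b^\ell}{2nM^{n-1}}\left(n-\frac{n-1}M-\frac{m-h}g\right).$$

*Proof.* We may assume the last factor is positive, so there are $h+gn>m$ locations. Give $x_i$ weight $M^{n-i}/r_i^\ell$. Using the anchors and the trap centers as reference centers shows that $\phi_{\rm OPT}\le2gM^{n-1}$.

Consider one trap after the anchors have been drawn. By (T1) and (T2), until one of $x_i,\dots,x_n$ is drawn, their costs remain exactly
$$b^\ell M^{n-i},\ \dots,\ b^\ell M,\ b^\ell .$$
So $x_i$ is the first of them to be drawn with probability at least $1-1/M$. Let $N\le n$ be the number of draws from this trap up to and including its core, in the process run to completion. Summing over $i<n$ gives
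$$E[N]\ge n-\frac{n-1}M.$$

Let $U$ be the number of cores not drawn among the first $m$ centers. The values of $N$ for the traps whose cores have been drawn sum to at most $m-h$. The values for the other traps sum to at most $nU$. Thus
$$n\,E[U]\ge g\left(n-\frac{n-1}M\right)-(m-h).$$
Each undrawn core still costs $b^\ell$. Dividing $b^\ell E[U]$ by the bound on $\phi_{\rm OPT}$ proves the lemma. ∎

**Lemma 4.2.** *For all $j,g\ge1$, some metric space contains a system of $(b_j,j+1)$-traps with one anchor and $g$ traps. For $j=1$, the space can be Euclidean.*

*Proof.* Put $q=q_j$, $b=1+q$, and $r_i=q^{-i}$ for $1\le i\le j+1$. With anchor $o$, define
$$d(z,x_i)=r_i,\qquad d(x_i,x_s)=r_i+r_s\ \ (i\ne s),\qquad d(o,z)=1,\qquad d(o,x_i)=br_i .$$
Without $o$, this is the metric of a star. To check triangles containing $o$, note that $q^{j+1}=q+2$ gives
$$(b-1)\,r_i\le1\le(b+1)\,r_s\qquad\text{for all }i,s.$$
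It follows that
$$br_i\le1+r_i,\qquad 1\le br_i+r_i,\qquad br_i\le br_s+(r_i+r_s).$$
The remaining triangle inequalities hold because $b\ge1$.

Join $g$ copies at $o$, and measure distances between copies through $o$. Property (T1) holds by definition, and so does the part of (T2) about other traps. For $s<i$, we have $d(x_s,x_i)\ge qr_i+r_i=br_i$, which completes (T2).

For $j=1$, the trap lies on a line, with $o=0$, $x_2=3/4$, $z=1$ and $x_1=3/2$. Place the copies on orthogonal axes. Each site is then closer to $o$ than to any site of another copy. ∎

*Proof of the lower bound in Theorem 1.1.* Let $\delta=j+1-\beta\in(0,1]$. Apply Lemmas 4.1 and 4.2 with $h=1$, $g=k-1$, $n=j+1$ and $M=2j/\delta$. The last factor in Lemma 4.1 equals $\delta/2$, so
$$R_\ell(k,m)\ge\frac{\delta}{4(j+1)}\left(\frac\delta{2j}\right)^jb_j^\ell\ge\frac12\left(\frac\delta{2j+2}\right)^{j+1}b_j^\ell.\qquad∎$$

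The trap centers can be added to the data with weight tending to zero. The lower bound therefore also holds when the optimum is required to use data points.

## 5 Generalizations

The same lemmas apply when the number of centers grows with $\ell$, and in Euclidean space. We treat these two settings and then return to the case $m=k$.

### 5.1 Reaching the ratio $2^\ell$

A long trap needs a large optimal cost to keep its sites in order. The following lemma shows that this loss cannot be avoided.

**Lemma 5.1.** *With threshold $a=2$, we have $E[\Psi_{i+1}(A)]\le\frac12E[\Psi_i(A)]$ for all $i\ge1$.*

*Proof.* After a hit at $x$, every $y\in A$ with $r(y)\ge r(x)$ has $D(y)\le2r(y)$ and is no longer exposed. Let $\psi\le\Psi_i(A)$ be the exposed cost just before hit $i+1$. The expected exposed cost after that hit is at most
$$\frac1\psi\sum_{r(y)<r(x)}D(x)^\ell D(y)^\ell\le\frac\psi2,$$
where the sum is over pairs of exposed points of $A$. ∎

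*Proof of Theorem 1.2.* For the lower bound, use Lemmas 4.1 and 4.2 with $h=1$, $g=k-1$, $M=2$ and $n=2\lfloor\beta\rfloor+3\le5\beta$. The last factor in Lemma 4.1 is $(n+1)/2-\beta>1$. By (2.1) and $n2^n\le3^n$,
$$R_\ell(k,m)\ge\frac{b_{n-1}^\ell}{n2^n}\ge2^\ell\cdot3^{\ell/(2n)-n}\ge2^\ell\cdot3^{\ell/(10\beta)-5\beta}.$$
If $\beta\le\sqrt\ell/10$, the last exponent is at least $\sqrt\ell/2$.

For the upper bounds, take $a=2$ and an integer $t\ge\sqrt\ell$ with $6t<\beta$. Lemmas 3.2 and 3.3 and (2.1) give
$$E[\Psi_t(A)]\le(t+2)\,4^{\ell/(t+1)}\,2^\ell\phi_{\rm OPT}(A)\le2^{4t}\,2^\ell\phi_{\rm OPT}(A).$$
By Lemma 5.1, $E[\Psi_{6t}(A)]\le2^{-t}2^\ell\phi_{\rm OPT}(A)$. Since $m\ge\beta(k-1)$, Lemma 3.1 yields
$$R_\ell(k,m)\le\frac{1+2^{-t}}{1-6t/\beta}\cdot2^\ell .$$
Taking $t=\lceil\sqrt\ell\,\rceil$ proves the second claim. Taking $t=\lceil(\beta\sqrt\ell)^{1/2}\rceil$ proves the upper bound in the third.

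For the matching lower bound, let the data be the $N$ leaves of a star with unit edges. Then $\phi_m=(N-m)2^\ell$ and $\phi_{\rm OPT}\le N$. Let $N\to\infty$. ∎

### 5.2 Euclidean space

**Theorem 5.1.** *The following hold in Euclidean spaces of unrestricted dimension.*

(a) *If $\beta<2$, both bounds of Theorem 1.1 hold for $R^E_\ell(k,m)$, with $b_1=3$.*

(b) *For fixed $k$ and $m$ with $k\ge32\beta$,*
$$\sqrt2\left(1+\frac1{13\sqrt\beta}\right)\le\liminf_{\ell\to\infty}R^E_\ell(k,m)^{1/\ell}\le\limsup_{\ell\to\infty}R^E_\ell(k,m)^{1/\ell}\le\sqrt2\left(1+\frac{10}{\sqrt\beta}\right).$$
*The upper bound does not need the condition $k\ge32\beta$.*

(c) *We always have $R^E_\ell(k,m)\ge\frac12\big(1+\frac1{2\beta}\big)^{\ell/2}\,2^{\ell/2}$. There is an absolute constant $C$ such that $R^E_\ell(k,m)\le12\cdot2^{\ell/2}$ whenever $\beta\ge C\ell\ln(2\ell)$.*

We need Euclidean counterparts of Lemmas 3.2, 4.2 and 5.1.

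**Lemma 5.2.** *Let $j\ge25$, $\epsilon=5/\sqrt j$ and $b=\sqrt2(1+\epsilon)$. Then $(b,j)$ is admissible for Euclidean space.*

*Proof.* Take a $b$-chain about the origin, with $r_i=\|x_i\|$. For $i<s$, the triangle inequality gives $(b-1)r_s<r_i$. Thus $r_1>0$ and $r_s\le\frac52r_i$.

Suppose $N\ge2$ points of the chain have radii in an interval $(\rho,\rho\sqrt{1+\epsilon}\,]$. Their pairwise squared distances exceed $2(1+\epsilon)^2\rho^2$. The sum of these over unordered pairs is at most $N\sum r_i^2\le N^2(1+\epsilon)\rho^2$. Hence $(N-1)(1+\epsilon)<N$. Every such interval therefore holds at most $1+1/\epsilon\le2/\epsilon$ radii.

The range $(r_1/15,\,5r_1/2]$ is covered by $\lceil2\ln(37.5)/\ln(1+\epsilon)\rceil\le12/\epsilon$ such intervals, so it holds at most $24/\epsilon^2<j$ radii. Some $i\le j$ must then have $r_i\le r_1/15$. The left side of (3.1) is at most
$$r_1+r_i+2r_{j+1}\le r_1+6r_i\le1.4\,r_1\le br_1.\qquad∎$$

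**Lemma 5.3.** *Let $L,g\ge1$ be integers, $n=L(3L+1)$ and $b^2=2+\frac2{3L}$. Some Euclidean space contains a system of $(b,n)$-traps with $n$ anchors and $g$ traps.*

*Proof.* Take $L$ regular simplices centered at the origin in mutually orthogonal subspaces, each with $3L+1$ unit vectors as vertices. Two vertices of the same simplex have inner product $-1/(3L)$.

Put $\theta=b^2-1$, and assign the simplices the squared radii $\theta^{L-1},\dots,\theta,1$. These lie in $[1,2]$, because $\theta^L\le e^{2/3}<2$. List all the vertices as $u_1,\dots,u_n$, with assigned radii $r_1\ge\dots\ge r_n$.

Let $e_1,\dots,e_g$ be orthonormal vectors orthogonal to all the $u_i$. Trap $\gamma$ has center $be_\gamma$ and sites $be_\gamma+r_iu_i$. The anchors, shared by all traps, are
$$o_i=\mu_iu_i,\qquad\text{where }\ \mu_i=r_i+b\sqrt{r_i^2-1}\ \ge1 .$$

The squared distance from the $i$-th site of a trap to $o_i$ is $b^2+b^2(r_i^2-1)=b^2r_i^2$. Distinct vertices have nonpositive inner products, so its squared distance to any other anchor is at least $b^2+r_i^2+1$. This is at least $b^2r_i^2$, since $r_i^2\le2$ and $b^2\le3$. Thus (T1) holds.

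Now take sites $s<i$ of the same trap. If they come from the same simplex, their squared distance is $b^2r_i^2$. Otherwise it is $r_s^2+r_i^2\ge(\theta+1)r_i^2=b^2r_i^2$. Sites of different traps have squared distance at least $2b^2\ge b^2r_i^2$. Thus (T2) holds. ∎

**Lemma 5.4.** *In Euclidean space, take threshold $a=\sqrt2$. For $0<\epsilon\le1$, let $F(\epsilon)=(2+2\epsilon)^{\ell/2}\phi_{\rm OPT}(A)$. For all $i\ge1$,*
$$E[\Psi_{i+1}(A)]\le\left(1-\frac\epsilon4\right)E[\Psi_i(A)]+\frac\epsilon2F(\epsilon).$$

*Proof.* Put the center of $A$ at the origin, and write each $x\in A$ as $r(x)u(x)$ with $u(x)$ a unit vector. Just before hit $i+1$, let $\psi=\psi(A)$ and define
$$w(x)=\max\big\{0,\ D(x)^\ell-(2+2\epsilon)^{\ell/2}r(x)^\ell\big\},\qquad W=\sum_{x\in A}w(x).$$
Points with $w(x)>0$ are exposed. Also $W\ge\max\{0,\psi-F(\epsilon)\}$, which implies $W^2/\psi\ge\psi-2F(\epsilon)$. It suffices to show that the hit lowers $\psi$ by at least $\frac\epsilon4W^2/\psi$ in expectation, since $\psi\le\Psi_i(A)$.

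Assume $W>0$, and draw $x,y$ independently with probabilities proportional to $w$. Then $E\langle u(x),u(y)\rangle=\|E\,u(x)\|^2\ge0$. So $\langle u(x),u(y)\rangle\ge-\epsilon$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. By symmetry, this holds together with $r(x)\le r(y)$ with probability at least $\epsilon/4$.

For such a pair, $\|x-y\|^2\le(2+2\epsilon)r(y)^2$. A hit at $x$ therefore lowers the contribution of $y$ by at least $w(y)$. The hit selects $x$ with probability at least $w(x)/\psi$. Summing over these pairs gives the required decrease. ∎

*Proof of Theorem 5.1.* Part (a) follows from the proof of Theorem 1.1 and the Euclidean case of Lemma 4.2.

For the upper bound in (b), we may assume $\beta\ge50$, since otherwise the bound exceeds $3$ and follows from Theorem 1.1. Let $j=\lfloor\beta/2\rfloor$. Then $j\ge25$, $j\ge\beta/4$ and $jk<m$. Apply Lemmas 5.2, 3.3 and 3.1 with $a=b=\sqrt2(1+5/\sqrt j)$. This gives $R^E_\ell(k,m)\le2m\,b^\ell$, and $5/\sqrt j\le10/\sqrt\beta$.

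For the lower bound in (b), use Lemma 5.3 with $L=\lfloor2\sqrt\beta\rfloor$ and $g=k-n$. We have $\frac43\sqrt\beta\le L\le2\sqrt\beta$, so $4\beta\le n\le16\beta\le k/2$. Since $m\le\beta k$, it follows that $(m-n)/g\le2\beta\le n/2$. Lemma 4.1 with $M=2$ gives
$$R^E_\ell(k,m)\ge\frac{b^\ell}{n2^{n+1}},\qquad\text{where}\quad b^2\ge2\left(1+\frac1{6\sqrt\beta}\right)\ge2\left(1+\frac1{13\sqrt\beta}\right)^2 .$$

For the lower bound in (c), take $k$ widely separated regular simplices of circumradius $1$, each with $N=\lceil2\beta\rceil$ vertices. Then $\phi_{\rm OPT}\le kN$. Any $m\le\beta k$ seeds leave at least half of the vertices undrawn. Each undrawn vertex has $D^2\ge2N/(N-1)\ge2(1+\frac1{2\beta})$.

For the upper bound in (c), take $a=\sqrt2$. Lemma 3.3 with $(b,j)=(3,1)$ gives
$$E[\Psi_1(A)]\le3\cdot3^\ell\phi_{\rm OPT}(A)\le3e^{\ell/2}F(1).$$
Divide the subsequent hits into rounds of $\lceil11\ell\rceil$ hits, one round for each $\epsilon=1,\frac12,\dots,2^{-\lceil\log_2\ell\rceil}$. In every round $\epsilon\ell\ge\frac12$. If a round begins with expectation at most $3e^{\epsilon\ell/2}F(\epsilon)$, then by Lemma 5.4 it ends with expectation at most
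$$2F(\epsilon)+3e^{-9\epsilon\ell/4}F(\epsilon)\le3F(\epsilon)\le3e^{\epsilon\ell/4}F(\epsilon/2).$$
This is the starting condition for the next round.

The last round has $\epsilon\le1/\ell$. So for some $J=O(\ell\ln(2\ell))$,
$$E[\Psi_J(A)]\le3\sqrt e\cdot2^{\ell/2}\phi_{\rm OPT}(A)\le5\cdot2^{\ell/2}\phi_{\rm OPT}(A).$$
If $\beta\ge4J$, then $m\ge2Jk$, and Lemma 3.1 gives ratio at most $12\cdot2^{\ell/2}$. ∎

### 5.3 Exactly $k$ centers

The lower bounds of order $3^\ell$ and $2^\ell\log k$ in [5] come from different examples. We show that the factors $3^\ell$ and $\log k$ can occur together.

**Theorem 5.2.** *For all $k\ge4$ and $\ell\ge1$, there is an instance on the real line with*
$$E[\phi_k]\ge\tfrac1{21}\,3^\ell\ln\lfloor k/2\rfloor\cdot\phi_{\rm OPT}>0.$$

*Proof.* Let $s=\lfloor k/2\rfloor-1$. Place an anchor at $0$, a site $y=3$ of weight $1$, and a site $x=6$ of weight $2^{-\ell}$. For $i=1,\dots,s$, place an anchor at $100i$ and a *decoy* of weight $3^\ell\ln(s+1)$ at $100i+1$. If $k$ is odd, add an anchor at $-100$. The anchors, the decoys and the point $4$ form $k$ centers with potential $2$.

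After the anchors, $s+1$ draws remain for $s+2$ sites, so exactly one site is left out. Generate the order of the draws with exponential clocks, where each site rings at a rate equal to its current cost divided by $3^\ell$. The decoys ring independently at rate $\ln(s+1)$. The sites $x$ and $y$ start at rate $1$, and drawing $x$ does not change the rate of $y$.

With probability $\frac12(1-1/e)^2$, first $x$ and then $y$ ring by time $1$. Independently, some decoy has not rung by time $1$ with probability $1-(\frac s{s+1})^s\ge\frac12$. When both events occur, the site left out is a decoy. The ratio is therefore at least $\frac18(1-1/e)^2\,3^\ell\ln(s+1)$ in the limit described in Section 4, and $\frac18(1-1/e)^2>\frac1{21}$. ∎

The upper bounds of [5] for $\ell>2$ and of [2] for $\ell\le2$ match this, and Theorem 1.1 supplies the lower bound for $k=2,3$. Hence $R_\ell(k,k)=\Theta(3^\ell\log k)$ with absolute constants.

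## 6 Conclusion and future work

In general metric spaces, the base $4$ in the guarantee of [2] can be lowered to $b_{\lfloor\beta\rfloor}$ and no further. This holds for every number of clusters $k\ge2$ and every number of seeds $m\ge k$. The ratio comes within a constant factor of its floor $2^\ell$ at order $k\sqrt\ell$ seeds.

The Euclidean picture is less complete. We do not know the exact base for any $\beta\ge2$, or whether the condition $k\ge32\beta$ in Theorem 5.1(b) can be dropped. A logarithmic gap also remains in Theorem 5.1(c). In general metrics, it would be interesting to know whether the transition in Theorem 1.2 occurs at a sharp constant multiple of $\sqrt\ell$.

## References

[1] A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for k-means clustering. In *APPROX-RANDOM*, 2009.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

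[3] M. E. Dyer and A. M. Frieze. A simple heuristic for the p-centre problem. *Operations Research Letters*, 3(6):285–288, 1985.

[4] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[5] H. Kaplan and D. Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

[6] K. Makarychev, A. Reddy and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020. arXiv:2010.14487.

[7] A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

[8] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. In *NIPS*, 2016. arXiv:1605.04986.
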